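# Characterizing Uniform Bias in Private Data Gathering via Sequential Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neel and Roth showed that when data is gathered by a differentially private bandit algorithm, sample means are nearly unbiased and hypothesis tests can be corrected. We ask what happens when the analyst searches an entire class of functions for the one that best fits the gathered rewards. The spurious fit available in $T$ rounds is the Rademacher complexity $\mathrm{Rad}(T)$ for non-adaptive gathering, and the sequential Rademacher complexity $\mathrm{Seq}(T)$ for unrestricted gathering. We show that for $\epsilon$-private gathering it is
$$\mathrm{Rad}(T)+\mathrm{Seq}(\epsilon^2T)/\epsilon .$$
This holds for every bounded class up to a factor logarithmic in $\epsilon^2T$, and for every binary class up to a constant. It can be polynomially smaller than both the max-information bound and the sequential bound. Under local privacy the answer is $\mathrm{Rad}(T)+\epsilon\,\mathrm{Seq}(T)$. We also find the exact limiting constant, and a sharp effect size below which no test can tell a real effect from an artifact of private gathering.

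## 1 Introduction

Experiments often use earlier outcomes to decide what to measure next, and the resulting data is often used to fit a model. Consider a dose-finding study run by bisection, which lowers the dose after each response and raises it after each non-response. Even if the outcomes are fair coin flips, every response will occur at a higher dose than every non-response. An analyst who fits a threshold will find a perfect dose-response relationship in pure noise.

Neel and Roth [NR18] proposed to limit the effects of adaptivity by making the gathering algorithm differentially private in the rewards. They bound the bias of each arm's sample mean, and they correct the $p$-value of a test selected from the sequence of actions. A fitted model is selected after seeing the rewards, so its analysis calls for a bound that is uniform over a class of functions.

Two such bounds follow from existing tools. Max-information and concentration show that the largest correlation between a member of the class and the noise is $O(\mathrm{Rad}(T)+\epsilon T)$. The privacy term here is the same for every class. Martingale uniform convergence gives $O(\mathrm{Seq}(T))$, which makes no use of privacy.

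In this paper we show that both bounds can be loose at once, and we determine the correct rate. A private algorithm with $T$ rounds can create about as much bias as an unrestricted algorithm that makes only $\epsilon^2T$ decisions and repeats each one $1/\epsilon^2$ times.

### 1.1 Our Results

1. We prove the rate $\mathrm{Rad}(T)+\mathrm{Seq}(\epsilon^2T)/\epsilon$ for $(\epsilon,\delta)$-private gathering whenever $\delta\le\epsilon^2$ (Theorem 1). For a binary class of VC dimension $d$ and Littlestone dimension $L$, it is $\Theta(\sqrt{dT}+\min\{\epsilon T,\sqrt{LT}\})$. Our bounds also match up to constants when $\mathrm{Seq}$ grows like a power. For general classes a gap logarithmic in $\epsilon^2T$ remains.

2. For locally private gathering we prove the rate $\Theta(\mathrm{Rad}(T)+\epsilon\,\mathrm{Seq}(T))$ for every class (Theorem 2). We give a class for which, at $\epsilon=T^{-1/4}$, both existing bounds are $T^{3/4}$, the true rate is $T^{5/8}$, and the local rate is $T^{1/2}$.

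3. For every class with $\mathrm{Rad}(T)=o(T)$, the limiting bias per round under $\epsilon$-privacy is exactly $\tanh(\epsilon/2)\lim_k\mathrm{Seq}(k)/k$ (Theorem 3). Where adaptivity destroys uniform convergence, no fixed $\epsilon$ restores it, and every vanishing $\epsilon$ does.

4. For VC classes of infinite Littlestone dimension, $\tanh(\epsilon/2)$ is the sharp detection threshold among all tests that are valid under $\epsilon$-private gathering (Theorem 4).

### 1.2 Related Work

We draw on two literatures. The first studies bias in adaptively gathered data, both for sample means [NTTZ18, SRR19, WCL26] and for linear regression [DMST18, LYGKZ23]. Our model and privacy definition are those of [NR18], whose general guarantees rest on max-information [DFHPRR15, RRST16]. We know of no earlier characterization of uniform convergence in this model.

The second studies uniform convergence for martingales. Sequential Rademacher complexity is due to Rakhlin, Sridharan and Tewari [RST15], and its order for binary classes was determined in [BPS09, ABDMNY21]. Smoothed adversaries [HRS21] also lie between the classical and sequential settings. They constrain the distribution of each point, whereas privacy constrains its dependence on past rewards. The Littlestone dimension also characterizes private learning [ALMM19, BLM20], but there it is the learner that is private. Our analyst is unrestricted.

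Several of our techniques have precedents. Covering a class by recording the mistakes of an online learner is an idea of [BPS09]. Randomized versions, called fractional covers, were developed in [ABDMNY21, BDR21]. Chaining with relative entropy appears in [AB07, AAV18], and our coupling is Marton's [Mar96]. What we add is an encoder that samples mistakes according to their squared size, and so spends only $O(1)$ nats on each. We chain these encodings until they use about $\epsilon^2T$ nats, and apply privacy only to what is left over.

## 2 Preliminaries

### 2.1 Data Gathering

There is a set $\mathcal X$ of arms. Arm $a$ has a reward distribution $P_a$ on $[-1,1]$ with mean $\mu(a)$. A *tableau* $D$ has independent entries $D_{t,a}\sim P_a$ for $t\le T$ and $a\in\mathcal X$.

In round $t$, a *gatherer* chooses $x_t\in\mathcal X$ from its history and its own coins, and observes $y_t=D_{t,x_t}$. We write $x=(x_1,\dots,x_T)$, $y=(y_1,\dots,y_T)$, and $\eta_t=y_t-\mu(x_t)$.

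The analyst has a class $\mathcal F$ of at least two functions from $\mathcal X$ to $[-1,1]$. To avoid questions of measurability, we take $\mathcal X$ and $\mathcal F$ to be countable.

### 2.2 Differential Privacy

**Definition 1** ([NR18]). A gatherer is *$(\epsilon,\delta)$-private* if, for all fixed tableaus $D,D'$ that differ in one row and all $S\subseteq\mathcal X^T$,
$$\mathbb P_D[x\in S]\le e^\epsilon\,\mathbb P_{D'}[x\in S]+\delta .$$
When $\delta=0$ we call it *$\epsilon$-private*.

**Definition 2.** A gatherer is *$\epsilon$-locally private* if it sees $y_t$ only through a discrete message $z_t\sim M_t(\cdot\mid y_t)$, where $M_t(z\mid u)\le e^\epsilon M_t(z\mid u')$ for all $z,u,u'$. Both $x_t$ and $M_t$ may depend on earlier messages and on the gatherer's coins.

### 2.3 Uniform Bias and Rademacher Complexities

**Definition 3.** The *uniform bias* of private gathering is
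$$\mathrm{Bias}_{\epsilon,\delta}(T)=\sup\ \mathbb E\Big[\sup_{f\in\mathcal F}\sum_{t=1}^T\eta_tf(x_t)\Big],$$
where the outer supremum is over reward distributions and $(\epsilon,\delta)$-private gatherers. We define $\mathrm{Bias}^{\rm loc}_\epsilon(T)$ in the same way for $\epsilon$-locally private gatherers.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A *tree* assigns an arm $a_t(\sigma_{<t})$ to each sequence of earlier signs. Set
$$\mathrm{Rad}(k)=\sup_{a\in\mathcal X^k}\mathbb E\sup_{f}\sum_{t\le k}\sigma_tf(a_t),\qquad \mathrm{Seq}(k)=\sup_{\text{trees}}\mathbb E\sup_{f}\sum_{t\le k}\sigma_tf(a_t(\sigma_{<t})),$$
and write $\rho(k)=\mathrm{Seq}(k)/\sqrt k$.

### 2.4 The Minimax Forecaster

The next two lemmas are standard (see [RSS12, RST15]). Proofs are in Appendix B.

**Lemma 1.** For each $k$ there is a deterministic *forecaster* with the following property. Given a history $(a_1,s_1),\dots,(a_{j-1},s_{j-1})$ of arms and signs and a new arm $a_j$, with $j\le k$, it outputs $p_j\in[-1,1]$. For all such sequences, all $n\le k$ and all $f\in\mathcal F$,
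$$\sum_{j\le n}s_j\,(f(a_j)-p_j)\le\mathrm{Seq}(k).$$

**Lemma 2.**

(a) $\mathrm{Seq}$ is nondecreasing and subadditive. Also $\rho(k)\le2\rho(m)$ for $k\le m$, and $\mathrm{Rad}(T)\ge\sqrt{T/2}\,\rho(1)$.

(b) If $\xi_t$ are martingale differences with $|\xi_t|\le c$ and $x_t$ is predictable, then $\mathbb E\sup_f\sum_t\xi_tf(x_t)\le c\,\mathrm{Seq}(T)$. If the $\xi_t$ are independent and $x$ is fixed, the bound improves to $c\,\mathrm{Rad}(T)$.

In particular, $\mathrm{Rad}(T)\le\mathrm{Bias}_{\epsilon,\delta}(T)\le2\,\mathrm{Seq}(T)$.

## 3 Privacy Reduces Uniform Bias by Shortening the Horizon

Our main result shows that the sequential complexity of the class matters only up to horizon $\epsilon^2T$.

**Theorem 1.** Let $0<\epsilon\le1$, $0\le\delta\le\epsilon^2$ and $m=\lceil\epsilon^2T\rceil$. For every class $\mathcal F$,
$$\max\Big\{\mathrm{Rad}(T),\ \tfrac1{16}\sqrt T\,\rho(m)\Big\}\ \le\ \mathrm{Bias}_{\epsilon,\delta}(T)\ \le\ 2\,\mathrm{Rad}(T)+15\sqrt T\sum_{j=0}^{\lfloor\log_2m\rfloor}\rho(2^j).$$

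*Remark 1.* When $\epsilon^2T\ge1$, the term $\sqrt T\rho(m)$ is within a factor $\sqrt2$ of $\mathrm{Seq}(m)/\epsilon$. By Lemma 2(a), the sum is at most $2(1+\log_2m)\rho(m)$. The two sides therefore differ by a factor $O(1+\log m)$. We do not know whether this factor can be removed for every class.

To prove the upper bound, we approximate the best-fitting function by predictions that can be reconstructed online from a short message. Such predictions cannot correlate much with the noise, whatever the gatherer does. Privacy then controls the approximation error.

### 3.1 A Randomized Encoder

**Lemma 3.** Fix $k\ge1$ and let $\alpha=\mathrm{Seq}(k)/k$. There are a distribution $Q$ on a countable set of messages and decoders $v_t(w,x_{\le t})\in[-1,1]$ with the following property. For every $f\in\mathcal F$ and $x\in\mathcal X^T$, there is a random message $W$ with
$$\mathrm{KL}(\mathrm{Law}(W)\,\|\,Q)\le3k,\qquad \mathbb E\sum_{t\le T}\big(f(x_t)-v_t(W,x_{\le t})\big)^2\le2T\alpha^2 .$$
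When $k=1$, the message is a constant that does not depend on $(f,x)$.

*Proof.* Since $|\mathcal F|\ge2$, we have $\alpha>0$. A message is a string over $\{+,-,\mathsf{next}\}$ that ends at its $T$-th $\mathsf{next}$. Let $\theta_0=k/T$. Under $Q$ the symbols are drawn independently until the message ends. The symbol $\mathsf{next}$ has probability $1/(1+\theta_0)$, and each sign has probability $\theta_0/(2(1+\theta_0))$.

> **Encode**$(f,x)$. Start the forecaster of Lemma 1 with an empty history. For $t=1,\dots,T$:
>
> 1. Let $p$ be the current forecast at $x_t$, and let $\Delta=f(x_t)-p$.
> 2. Set $\theta=\theta_0(\Delta/\alpha)^2$ if $|\Delta|>\alpha$, and $\theta=0$ otherwise.
> 3. With probability $\theta/(1+\theta)$, write $\mathrm{sign}(\Delta)$, append $(x_t,\mathrm{sign}(\Delta))$ to the history, and return to step 1.
> 4. Otherwise write $\mathsf{next}$ and set $v_t=p$.

The decoder recovers $v_t$ from the message and $x_{\le t}$ by replaying the forecaster. On messages with $k$ or more signs, it outputs zero.

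*Number of signs.* Let $\Delta_1,\Delta_2,\dots$ be the errors at the steps where a sign is written. For $n\le k$, Lemma 1 gives
$$\sum_{j\le n}|\Delta_j|\le k\alpha. \tag{1}$$
Every term exceeds $\alpha$, so a $k$-th sign is never written. This also proves the claim for $k=1$.

*Squared error.* Rounds that end with $|\Delta|\le\alpha$ contribute at most $T\alpha^2$. A step with $|\Delta|>\alpha$ contributes $\Delta^2$ only if it writes $\mathsf{next}$, so its conditional expected contribution is
$$\frac{\Delta^2}{1+\theta}=\frac{\alpha^2}{\theta_0}\cdot\frac{\theta}{1+\theta}.$$
The last factor is the probability of writing a sign. Summing over steps gives $\alpha^2/\theta_0$ times the expected number of signs. This is at most $k\alpha^2/\theta_0=T\alpha^2$.

*Relative entropy.* We bound the log-likelihood ratio against $Q$ one symbol at a time. Each $\mathsf{next}$ contributes at most $\ln(1+\theta_0)$, for a total of at most $k$. When a sign is written we have $\theta\ge\theta_0$, so it contributes
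$$\ln\frac{2\theta(1+\theta_0)}{\theta_0(1+\theta)}\le\ln2+2\ln\frac{|\Delta|}{\alpha}\le\frac{2|\Delta|}{\alpha}.$$
By (1), the signs contribute at most $2k$ in total. ∎

### 3.2 Proof of the Upper Bound

The following lemma is the only place where privacy is used. It says that after conditioning on the actions and a short message, a few changes turn the rewards into a fresh sample.

**Lemma 4.** Let the gatherer be $(\epsilon,\delta)$-private, and let $W$ be a discrete random variable with $I(W;y\mid x)\le\kappa$. There is a random vector $y'$ such that:

1. given $(x,W)$, the law of $y'$ is $\prod_tP_{x_t}$;
2. the probabilities $\pi_t=\mathbb P[y'_t\ne y_t\mid x,y,W]$ satisfy
$$\Big(\sum_t\mathbb E\,\pi_t^2\Big)^{1/2}\le(\epsilon+\sqrt\delta)\sqrt T+\sqrt{2\kappa}.$$

*Proof.* Since $(x,W)$ is discrete, the conditional law of $y$ has a density with respect to $\prod_tP_{x_t}$. Let $g_t$ be the density of $y_t$ given $(x,y_{<t})$, and let $h_t$ be its density given $(x,W,y_{<t})$. Both are taken with respect to $P_{x_t}$.

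Using fresh coins, set $y'_t=y_t$ with probability $\min\{1,1/h_t(y_t)\}$. Otherwise draw $y'_t$ from the distribution proportional to $(1-h_t)_+\,dP_{x_t}$. Given $(x,W,y_{<t},y'_{<t})$, the density of $y'_t$ is $\min\{h_t,1\}+(1-h_t)_+=1$. This proves the first claim.

From now on evaluate both densities at $y_t$. Write $1/h_t=e^{-\epsilon}\cdot(e^\epsilon/g_t)\cdot(g_t/h_t)$, and use $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$. This gives
$$\pi_t\le(1-1/h_t)_+\le\epsilon+(1-e^\epsilon/g_t)_++(1-g_t/h_t)_+ . \tag{2}$$

For the second term, run the gatherer on $D$ with row $t$ replaced by an independent copy, and call its actions $\tilde x$. Let $\nu$ be the law of $(x,y_{\le t})$, and let $\tilde\nu$ be the law of $(\tilde x,D_{1,\tilde x_1},\dots,D_{t,\tilde x_t})$. Under $\tilde\nu$ the last entry is a fresh draw from $P_{\tilde x_t}$, and the other entries have the same law as under $\nu$. Hence $d\nu/d\tilde\nu=g_t$.

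Applying privacy to each pair of tableaus and averaging gives $\nu(S)\le e^\epsilon\tilde\nu(S)+\delta$ for all $S$. With $S=\{g_t>e^\epsilon\}$ we obtain
$$\mathbb E(1-e^\epsilon/g_t)_+^2\le\mathbb E(1-e^\epsilon/g_t)_+=\nu(S)-e^\epsilon\tilde\nu(S)\le\delta .$$

For the third term, we use $(q-1)_+^2/q\le2(q\ln q-q+1)$. The right side is nonnegative, both sides vanish at $q=1$, and for $q\ge1$ their derivatives satisfy $1-q^{-2}\le2\ln q$. Taking $q=h_t/g_t$ and integrating against $g_t\,dP_{x_t}$ gives
$$\mathbb E(1-g_t/h_t)_+^2\le2\,I(W;y_t\mid x,y_{<t}).$$
By the chain rule these sum to at most $2\kappa$. Minkowski's inequality applied to (2) completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Let $\hat f\in\mathcal F$ be any measurable function of $(x,y)$. Since $\hat f$ can come arbitrarily close to the supremum, it is enough to bound $\mathbb E\sum_t\eta_t\hat f(x_t)$.

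Let $J=\lfloor\log_2m\rfloor$, $k_j=2^j$ and $\alpha_j=\mathrm{Seq}(k_j)/k_j$. Subadditivity gives $\alpha_j\le\alpha_{j-1}$. For $j=0,\dots,J$, apply Lemma 3 to $(\hat f,x)$ with parameter $k_j$ and independent coins. Call the resulting message $W_j$, its reference distribution $Q_j$, and the decoded sequence $v^j$. With $r_t=\hat f(x_t)-v^J_t$, we have
$$\sum_t\eta_t\hat f(x_t)=\sum_t\eta_tv^0_t+\sum_{j=1}^J\sum_t\eta_t(v^j_t-v^{j-1}_t)+\sum_t\eta_tr_t . \tag{3}$$

*The first term.* The message $W_0$ is constant, so $v^0_t$ depends only on $x_{\le t}$. This term has mean zero.

*The middle terms.* Fix $j\ge1$ and let $u_t=v^j_t-v^{j-1}_t$. By Lemma 3,
$$\mathbb E\sum_tu_t^2\le2T(\alpha_j+\alpha_{j-1})^2\le8T\alpha_{j-1}^2 .$$
Consider the reference law under which $(W_j,W_{j-1})\sim Q_j\otimes Q_{j-1}$ is independent of $(x,y)$. The true joint law has relative entropy at most $3k_j+3k_{j-1}=9k_{j-1}$ with respect to it.

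Under the reference law we may condition on the messages, which makes $u_t$ predictable. Hoeffding's lemma then shows that $\exp(\lambda\sum_t\eta_tu_t-\frac{\lambda^2}2\sum_tu_t^2)$ has expectation at most one under that law. By the Donsker–Varadhan inequality, for every $\lambda>0$ the true law satisfies
$$\mathbb E\sum_t\eta_tu_t\le\frac{9k_{j-1}}\lambda+4\lambda T\alpha_{j-1}^2 .$$
The best $\lambda$ gives $12\sqrt{Tk_{j-1}}\,\alpha_{j-1}=12\sqrt T\rho(k_{j-1})$.

*The last term.* Lemma 3 implies $I(W_J;y\mid x)\le3k_J$. Take $y'$ from Lemma 4 with $W=W_J$, and let $\eta'_t=y'_t-\mu(x_t)$. Since $r$ is a function of $(x,y,W_J)$ and $|y_t-y'_t|\le2$,
$$\mathbb E\sum_t\eta_tr_t\le\mathbb E\sum_t\eta'_t\hat f(x_t)-\mathbb E\sum_t\eta'_tv^J_t+2\,\mathbb E\sum_t\pi_t|r_t| .$$
Given $(x,W_J)$, the $\eta'_t$ are independent and centered, and $v^J$ is fixed. So the first expectation is at most $2\,\mathrm{Rad}(T)$ by Lemma 2(b), and the second is zero.

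For the third, note that $\sqrt\delta\le\epsilon$ and $\epsilon^2T\le m\le2k_J$. Cauchy–Schwarz with Lemmas 3 and 4 bounds it by
$$2\big(2\sqrt{2k_J}+\sqrt{6k_J}\big)\sqrt{2T}\,\alpha_J\le15\sqrt T\rho(k_J).$$
Adding the three bounds in (3) proves the claim. ∎

### 3.3 A Private Gatherer That Creates Bias

*Proof of the lower bound in Theorem 1.* Let every reward be a uniform sign. Non-adaptive gatherers give the bound $\mathrm{Rad}(T)$. By Lemma 2(a), this also settles the case $m=1$.

If $m\ge2$, then $m\le2\epsilon^2T$, and so $n=\lfloor T/m\rfloor$ satisfies $n\ge T/(2m)\ge1/(4\epsilon^2)$. Fix a tree of depth $m$. Let $\psi(S)$ be $\frac15$ times the projection of $S/\sqrt n$ onto $[-1,1]$.

> **BlockWalk.** For $j=1,\dots,m$:
>
> 1. Pull the arm $a_j(s_{<j})$ for $n$ rounds, and let $S_j$ be the sum of the rewards.
> 2. Draw a sign $s_j$ with conditional mean $\psi(S_j)$.
>
> In any remaining rounds, pull a fixed arm.

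On a fixed tableau, the sequence $s$ has probability $\prod_j(1+s_j\psi(S_j))/2$. Changing one row affects at most one factor. It changes $\psi$ by at most $2/(5\sqrt n)$, while $1\pm\psi\ge4/5$. The probability therefore changes by a factor of at most $1+1/(2\sqrt n)\le e^\epsilon$, and BlockWalk is $\epsilon$-private.

The pairs $(S_j,s_j)$ are independent, and by symmetry each $s_j$ is uniform. Hence $\mathbb E[S_j\mid s]=c\,s_j$, where $c=\mathbb E[S_1\psi(S_1)]$. With $Z=S_1/\sqrt n$, Khintchine's inequality gives
$$c=\frac{\sqrt n}5\,\mathbb E\min\{Z^2,|Z|\}\ge\frac{\sqrt n}5\Big(\mathbb E|Z|-\frac14\Big)\ge0.09\sqrt n\ge\frac1{16}\sqrt{T/m}.$$
By Jensen's inequality conditional on $s$, the uniform bias is at least $c\,\mathbb E\sup_f\sum_js_jf(a_j(s_{<j}))$. Taking the supremum over trees gives $c\,\mathrm{Seq}(m)$. ∎

We record two consequences, both for $0<\epsilon\le1$ and $\delta\le\epsilon^2$.

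**Corollary 1.** Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d\le T$ and Littlestone dimension $L\le\infty$. Then, with universal constants,
$$\mathrm{Bias}_{\epsilon,\delta}(T)=\Theta\big(\sqrt{dT}+\min\{\epsilon T,\sqrt{LT}\}\big).$$

*Proof.* We have $\mathrm{Rad}(T)=\Theta(\sqrt{dT})$ and $\rho(k)=\Theta(\sqrt{\min\{k,L\}})$ (Appendix A). This gives the lower bound. Since $\rho(k)\le\sqrt k$, the sum in Theorem 1 is $O(\sqrt m)$, so the bias is $O(\sqrt{dT}+\epsilon T)$. It is also at most $2\,\mathrm{Seq}(T)=O(\sqrt{LT})$. ∎

**Corollary 2.** If $\mathrm{Seq}(k)=\Theta(k^r)$ for some $r\in[1/2,1]$, then
$$\mathrm{Bias}_{\epsilon,\delta}(T)=\Theta\big(\mathrm{Rad}(T)+\epsilon^{2r-1}T^r\big).$$

*Proof.* For $r>1/2$, the sum in Theorem 1 is geometric and has order $\rho(m)$. For $r=1/2$, use the upper bound $2\,\mathrm{Seq}(T)$. The rounding in $m$ is absorbed by $\mathrm{Rad}(T)=\Omega(\sqrt T)$. ∎

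*Remark 2.* For each $r\in(1/2,1)$ there is a class of step functions with $\mathrm{Rad}(T)=\Theta(\sqrt T)$ and $\mathrm{Seq}(k)=\Theta(k^r)$ (Appendix B). Take $r=3/4$ and $\epsilon=T^{-1/4}$. Both $\epsilon T$ and $\mathrm{Seq}(T)$ have order $T^{3/4}$, while the uniform bias has order $T^{5/8}$.

## 4 Local Privacy Reduces Uniform Bias Further

BlockWalk adds up many rewards before it randomizes. A locally private gatherer cannot do this, and the rate changes as a result.

**Theorem 2.** For every class $\mathcal F$ and every $\epsilon>0$,
$$\max\{\mathrm{Rad}(T),\ \tanh(\epsilon/2)\,\mathrm{Seq}(T)\}\le\mathrm{Bias}^{\rm loc}_\epsilon(T)\le2\,\mathrm{Rad}(T)+(e^\epsilon-1)\,\mathrm{Seq}(T).$$

*Remark 3.* In the example of Remark 2 the local rate is $\sqrt T$. For a binary class with $d\ll L\le T$, matching the non-adaptive rate requires $\epsilon=O(\sqrt{d/T})$ under Definition 1. Under local privacy $\epsilon=O(\sqrt{d/L})$ is enough, however large $T$ is.

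The lower bound uses the following gatherer, which has a parameter $\gamma\in[0,1]$.

> **NoisyWalk**$(\gamma)$. Fix a tree of depth $T$. In round $t$, pull $a_t(s_{<t})$ and draw a sign $s_t$ with conditional mean $\gamma y_t$.

*Proof.* NoisyWalk$(\gamma)$ is $\epsilon$-locally private for $\gamma\le\tanh(\epsilon/2)$. If the rewards are uniform signs, then $s$ is uniform and $\mathbb E[y_t\mid s]=\gamma s_t$. Jensen's inequality and a supremum over trees give the lower bound $\gamma\,\mathrm{Seq}(T)$.

For the upper bound, fix the gatherer's coins. Given all the messages $z$, the likelihood factorizes over rounds, so the rewards are independent. The density of $y_t$ with respect to $P_{x_t}$ is proportional to $M_t(z_t\mid\cdot)$, and therefore lies in $[e^{-\epsilon},e^\epsilon]$.

It follows that $b_t=\mathbb E[\eta_t\mid z]$ equals $\mathbb E[\eta_t\mid z_{\le t}]$, and so is a martingale difference. Every $P_a$ has mean absolute deviation at most one, so $|b_t|\le e^\epsilon-1$. Apply the martingale part of Lemma 2(b) to $b_t$. Then apply its independent part, conditionally on $z$, to $\eta_t-b_t$. ∎

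The gap between the two models disappears at the scale of linear bias. There NoisyWalk is optimal among all private gatherers, including in the constant. The proof is in Appendix B.

**Theorem 3.** Suppose that $\mathrm{Rad}(T)=o(T)$. For all fixed $\epsilon\ge0$ and $\delta\in[0,1]$,
$$\lim_{T\to\infty}\frac{\mathrm{Bias}_{\epsilon,\delta}(T)}T=\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\cdot\lim_{k\to\infty}\frac{\mathrm{Seq}(k)}k .$$

Since the uniform bias is monotone in $\epsilon$ and $\delta$, we obtain the following.

**Corollary 3.** Suppose that $\mathrm{Rad}(T)=o(T)$ and $\mathrm{Seq}(T)\ne o(T)$. Then $\mathrm{Bias}_{\epsilon_T,\delta_T}(T)=o(T)$ if and only if $\epsilon_T+\delta_T\to0$.

## 5 False Discovery & Arbitrary Hypothesis Tests

So far we have studied one statistic, the best fit to the noise. An analyst might hope to recognize a spurious fit by examining the data more closely, for instance the order of the pulls. We now show that this can be impossible if all the analyst knows is that the gatherer was private.

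Let $\mathcal F$ be binary and let the rewards be signs. The null hypothesis is $\mu\equiv0$. An *effect of size $\gamma$* is an alternative $\mu=\gamma f$ with $f\in\mathcal F$. A test is a possibly randomized function of $(x,y)$. It is *valid at level $\beta$* if, under the null, it rejects with probability at most $\beta$ for every $\epsilon$-private gatherer.

**Theorem 4.** Let $\tau=\tanh(\epsilon/2)$.

1. Suppose that $\mathcal F$ has Littlestone dimension at least $T$ and that $\gamma\le\tau$. Every test valid at level $\beta$ has power at most $\beta$ against some effect of size $\gamma$ observed on a non-adaptive design.

2. Suppose that $\mathcal F$ has VC dimension $d\le T$, and let $\omega=\sqrt{2(d\ln(eT/d)+\ln(1/\beta))/T}$. The test that rejects when $\max_f\frac1T\sum_ty_tf(x_t)>\tau+\omega$ is valid at level $\beta$. For every gatherer, it has power at least $1-\beta$ against every effect of size $\gamma>\tau+2\omega$.

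*Proof.* For the first part, take a shattered tree of depth $T$. That is, for each sign sequence $s$ there is $f_s\in\mathcal F$ with $f_s(a_t(s_{<t}))=s_t$ for all $t$. Compare two experiments:

- The null holds, and the data is gathered by NoisyWalk$(\gamma)$ on this tree.
- A uniform $s$ is drawn in advance. The mean is $\mu=\gamma f_s$, and the design $x_t=a_t(s_{<t})$ is fixed before any reward is seen.

In both, the pairs $(s_t,y_t)$ are independent with probabilities $(1+\gamma s_ty_t)/4$. So $(x,y)$ has the same law in both. The power averaged over $s$ is therefore at most $\beta$.

For the second part, let $p(x\mid y)$ be the probability that the gatherer plays $x$ on the tableau whose row $t$ is constantly $y_t$. Under the null, $(x,y)$ has probability $2^{-T}p(x\mid y)$. Flipping $y_t$ changes this by a factor of at most $e^\epsilon$. Hence $|\mathbb E[y_t\mid x,y_{<t}]|\le\tau$.

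Conditionally on $x$, Azuma's inequality shows that each $f$ crosses the threshold with probability at most $e^{-T\omega^2/2}$. By Sauer's lemma, $\mathcal F$ has at most $(eT/d)^d$ patterns on $x$. A union bound proves validity.

Under the alternative $\mu=\gamma f$, the variables $y_tf(x_t)-\gamma$ are martingale differences. Their average is at least $-\omega$ with probability at least $1-\beta$, in which case the test rejects. ∎

*Remark 4.* For thresholds on the line, a fixed effect can thus be detected as $T\to\infty$ exactly when its odds $(1+\gamma)/(1-\gamma)$ exceed $e^\epsilon$. This resembles Cornfield's condition for ruling out a hidden confounder [CHHLSW59], with $e^\epsilon$ in the role of the confounder's strength.

## A Useful Inequalities

**Hoeffding and Azuma.** A centered variable $\xi$ lying in an interval of length 2 satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$. Hence a sum of $T$ such martingale differences exceeds $u\ge0$ with probability at most $e^{-u^2/(2T)}$. The maximum of $N$ such sums has mean at most $\sqrt{2T\ln N}$.

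**Donsker–Varadhan.** For bounded $G$, $\mathbb E_PG\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^G$.

**Khintchine.** $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$.

**Sudakov.** Let $g$ be a standard Gaussian vector. A bounded set $V\subset\mathbb R^T$ contains a Euclidean $u$-net of size $N$ with $u\sqrt{\ln N}\le C\,\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $C$ is universal.

**Binary classes.** For VC dimension $d\le T$, it is classical that $\mathrm{Rad}(T)=\Theta(\sqrt{dT})$. For Littlestone dimension $L$, $\mathrm{Seq}(k)=\Theta(\sqrt{k\min\{k,L\}})$. The lower bound is from [BPS09] and the upper bound is from [ABDMNY21].

## B Missing Proofs

*Proof of Lemma 1.* For a history $H=((a_i,s_i))_{i\le j}$, define
$$\Phi(H)=\sup_{\text{trees}}\ \mathbb E\sup_f\Big[\sum_{i\le j}s_if(a_i)+\sum_{i\le k-j}\sigma_if(a'_i(\sigma_{<i}))\Big],$$
where the supremum is over trees $a'$ of depth $k-j$. Then $\Phi(\emptyset)=\mathrm{Seq}(k)$, and $\Phi(H)\ge\sup_f\sum_{i\le j}s_if(a_i)$ by Jensen's inequality.

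Given a new arm $a$, let $\Phi_\pm$ be the values after appending $(a,\pm1)$ to $H$. Forecast $p=(\Phi_+-\Phi_-)/2$, which lies in $[-1,1]$. Joining two trees below the root $a$ shows that $(\Phi_++\Phi_-)/2\le\Phi(H)$. Thus $\Phi_s\le\Phi(H)+sp$ for either sign $s$. Summing over $n$ steps proves the lemma. ∎

*Proof of Lemma 2.* (a) Monotonicity follows from Jensen's inequality. Subadditivity follows by splitting the sum in two and conditioning on the first group of signs.

Given a tree of depth $k$, repeat each node $n$ times and branch on the sign of the block sum, breaking ties by the first sign in the block. Conditioning on the branches and applying the inequalities of Jensen and Khintchine gives $\mathrm{Seq}(nk)\ge\sqrt{n/2}\,\mathrm{Seq}(k)$. Taking $n=\lfloor m/k\rfloor\ge m/(2k)$ gives $\rho(k)\le2\rho(m)$. For $k=1$ the construction is non-adaptive, which gives the bound on $\mathrm{Rad}(T)$.

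(b) Using fresh coins, round $\xi_t/c$ to a sign $s_t$ with that conditional mean. By Jensen's inequality it is enough to bound $c\,\mathbb E\sup_f\sum_ts_tf(x_t)$. In the independent case the signs are independent and uniform. In the martingale case, Lemma 1 bounds the supremum by $\mathrm{Seq}(T)+\sum_ts_tp_t$, and the last sum has mean zero. ∎

*The class in Remark 2.* Let $\mathcal X=\mathbb Q\cap[0,1]$. For $j\ge1$ and $0\le i<2^j$, let $f_{j,i}(a)$ equal $j^{r-1}$ if $a\ge i2^{-j}$ and $-j^{r-1}$ otherwise. Each function is a threshold scaled by at most one, so $\mathrm{Rad}(T)=\Theta(\sqrt T)$.

Binary search over the functions with $j=k$ gives $\mathrm{Seq}(k)\ge k^r$. For the upper bound, fix a tree of depth $k$. Functions with $j\ge k$ have signed sum at most $k^r$. For $j<k$, Azuma's inequality shows that the signed sum of $f_{j,i}$ exceeds $uk^r$ with probability at most
$$\exp(-u^2k^{2r-1}j^{2-2r}/2)\le e^{-u^2j/2}.$$
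A union bound gives $\sum_j2^je^{-u^2j/2}$, which is integrable over $u\ge2$. Hence $\mathrm{Seq}(k)=O(k^r)$. ∎

*Proof of Theorem 3.* Let $\tau=(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. The limit of $\mathrm{Seq}(k)/k$ exists by subadditivity.

Since $(1+\tau)/2=e^\epsilon(1-\tau)/2+\delta$, each sign drawn by NoisyWalk$(\tau)$ is $(\epsilon,\delta)$-private in its reward. Row $t$ affects the actions only through $s_t$, so the gatherer is $(\epsilon,\delta)$-private. As in Theorem 2, it gives $\mathrm{Bias}_{\epsilon,\delta}(T)\ge\tau\,\mathrm{Seq}(T)$.

For the upper bound, fix any $(\epsilon,\delta)$-private gatherer. Let $b_t=\mathbb E[\eta_t\mid x,y_{<t}]$ and $\zeta_t=\eta_t-b_t$.

*Step 1: $\mathbb E|b_t|\le\tau$.* Let $p,p'$ be the probabilities of an event on two tableaus that differ in one row. Adding $p\le e^\epsilon p'+\delta$ to $1-p'\le e^\epsilon(1-p)+\delta$ gives $p-p'\le\tau$.

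Let $s\in\{\pm1\}$ be the sign of $b_t$, so that $\mathbb E|b_t|=\mathbb E[s\eta_t]$. Fix every row except row $t$. Then $s$ is a function of $x$, and the law of $x_t$ does not depend on row $t$. Let $\phi_a(u)$ be the mean of $s$ when $x_t=a$ and the gatherer is shown reward $u$ in round $t$. Rewards have variance at most one, so Cauchy–Schwarz gives
$$\mathbb E[s\eta_t]=\sum_a\mathbb P[x_t=a]\,\mathrm{Cov}_{u\sim P_a}(u,\phi_a(u))\le\frac12\sum_a\mathbb P[x_t=a]\,(\sup\phi_a-\inf\phi_a).$$
Choose two versions of row $t$ that approach these suprema and infima for all $a$ at once. The right side is then a limit of half-differences between the two resulting means of $s$. Each half-difference is at most $\tau$. Averaging over the other rows proves the claim.

*Step 2: $\mathbb E\sup_f\sum_t\zeta_tf(x_t)=o(T)$, uniformly over gatherers and reward distributions.* Let $g$ be a standard Gaussian vector. Truncating its entries at $M$ and using Lemma 2(b), we have for every $x$
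$$\mathbb E\sup_f\sum_tg_tf(x_t)\le M\,\mathrm{Rad}(T)+T\,\mathbb E\big[|g_1|\mathbf 1\{|g_1|>M\}\big].$$
Since $M$ is arbitrary, this is $o(T)$ uniformly in $x$. By Sudakov's inequality, for each fixed $u>0$ the restriction of $\mathcal F$ to $x$ has a $u\sqrt T$-net of size $e^{o(T)}$.

Given $x$, the $\zeta_t$ are martingale differences, each lying in an interval of length 2. The maximum over the net therefore has mean $o(T)$. Passing from the net to $\mathcal F$ costs at most $2uT$, and $u$ is arbitrary.

*Step 3: combining the bounds.* Fix $k$, let $\alpha=\mathrm{Seq}(k)/k$, and let $\hat f\in\mathcal F$ be any measurable function of $(x,y)$. Run Encode on $(\hat f,x)$, but now write a sign whenever $|\Delta|>\alpha$. By (1), fewer than $k$ signs are written, so there are at most $(2T+1)^k$ possible messages. The decoded sequence satisfies $|\hat f(x_t)-v_t|\le\alpha$ for every $t$. Write
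$$\sum_t\eta_t\hat f(x_t)=\sum_tb_t(\hat f(x_t)-v_t)+\sum_t\zeta_t\hat f(x_t)+\sum_t\eta_tv_t-\sum_t\zeta_tv_t .$$
The first sum has mean at most $\tau\alpha T$ by Step 1. The second has mean at most $o(T)$ by Step 2.

For each fixed message, the third sum is a martingale, and the fourth is a martingale conditionally on $x$. Maximizing over messages, each contributes at most $\sqrt{2Tk\ln(2T+1)}=o(T)$ in expectation.

Hence $\limsup_T\mathrm{Bias}_{\epsilon,\delta}(T)/T\le\tau\,\mathrm{Seq}(k)/k$. Letting $k\to\infty$ completes the proof. ∎
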